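# Robust Generalization beyond Observed Photon-Limited Corruptions via Signed Severity Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the photon-limited model behind SharpDRO, an image receives a Poisson number of noise increments, so training reveals the risk of a classifier only up to some severity $k$. We ask how much of the remaining risk curve these values determine. Suppose that the increments are additive and symmetric, and that the translates of each decision region have VC dimension at most $d$. We show that the answer is severity
$$k^{1+\Theta(1/\sqrt d)}.$$
Below this horizon, the risk is predicted with vanishing error by a signed combination of the observed risks. The weights do not depend on the images, the noise, the classifier or the input dimension. Above the horizon, for $d$ larger than an absolute constant, every choice of weights has constant error. We also show that severities $s$ and $s+2$ differ in risk by $O(\sqrt d/s)$ once $s\gtrsim d\log(2d)$, which is optimal. This extends a theorem of Götze and Zaitsev on convolution powers from polyhedra to all translation-invariant VC classes.

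## 1. Introduction

The corruptions that hurt a classifier most are often absent from its training set. Huang et al. [1] describe this with photon-limited corruptions: an image of severity $s$ has received $s$ noise photons, and $s$ has the Poisson law $P(s;\lambda)=e^{-\lambda}\lambda^s/s!$. For fixed $\lambda$, a sample of size $n$ contains no severity much above $\log n/\log\log n$.

Write $L_s(h)$ for the risk of a classifier $h$ at severity $s$. Given the severities $0,\dots,k$, group distributionally robust optimization solves
$$\min_h\ \max_{\omega\ge0,\ \sum_s\omega_s=1}\ \sum_{s=0}^k\omega_sL_s(h),\tag{1}$$
and SharpDRO [1] adds a sharpness penalty on the selected mixture. Neither objective uses the fact that the groups come from repeating one perturbation. This suggests a question: **do $L_0,\dots,L_k$ determine the risk at severities that were never observed?**

For symmetric noise there is a tempting guess. The characteristic function takes values in $[-1,1]$, and on that interval $x^T$ is close to a polynomial of degree $k$ as long as $T\ll k^2$ [2]. One might therefore expect a horizon of $k^2$. Yet for unrestricted classifiers even $L_{k+1}$ is unpredictable. For classifiers of large but bounded complexity, we find that the exponent lies strictly between 1 and 2.

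The paper makes three contributions:

- We bound the best error of predicting $L_T$ from $L_0,\dots,L_k$ above and below by expressions of the form $\exp(-k(k/T)^{\Theta(\sqrt d)})$. No moment, smoothness or margin condition is used.
- We find the optimal rate $\sqrt d/s$ at which severities $s$ and $s+2$ merge, uniformly over symmetric noise laws.
- In both the distribution-aware and the distribution-agnostic setting of [1], we obtain guarantees at severities polynomially larger than those that training controls directly.

Section 2 reviews earlier work. Section 3 states the results, Section 4 examines the assumptions, and Section 5 concludes. The proofs are in the supplementary material.

## 2. Robust Generalization Methods and Convolution Bounds

**GroupDRO and SharpDRO** [3, 1] use weights in the simplex, as in Eq. (1). They protect mixtures of the groups that were sampled.

**Risk Extrapolation (REx)** [4] introduced negative group weights as a way to reach outside the convex hull of the training distributions. Its theory concerns the recovery of causal mechanisms. We take the idea of signed weights from it and determine how far they reach along a corruption process.

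**Successive convolutions.** For a symmetric law $\nu$ on $\mathbb R^D$, Zaitsev [5] proved that $\nu^{*s}$ and $\nu^{*(s+2)}$ are within $c(D)/s$ in Kolmogorov distance. Götze and Zaitsev [6, Theorem 5] deduced the bound $c(m)/s$ on intersections of $m$ slabs, with $c(m)$ unspecified. These results rest on Arak's method of triangular functions.

**Holomorphic semigroups.** Pisier [7] proved that symmetric convolution semigroups are holomorphic on $L^p(X)$, $1<p<\infty$, when the Banach space $X$ has nontrivial type. He also related VC classes to operators of type 2 [8]. The principle that symmetry and low complexity together give analyticity is his. His theorem does not apply directly here, because even the Kolmogorov norm has no nontrivial type.

**Discussion:** The closest distribution-free result that we know is [6]. It covers polyhedral decision regions, and as a prediction rule it gives vanishing error only for $T=(1+o(1))k$. We cover every region whose translates form a VC class, reach a power of $k$ above one, and show that the gain in the exponent has the right order. Our proof studies matrices of low VC dimension indexed by a Hamming cube. Bourneuf, Kiladjian and Thomassé [9] recently showed by Ramsey theory that such matrices cannot complete the Gap-Hamming matrix. We need quantitative control of their averages at each distance, with no entries prescribed.

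## 3. Methodology

A clean example $(X,Y)$ has an arbitrary law on $\mathbb R^D\times\mathcal Y$, with $\mathcal Y$ finite. The photons $u_1,u_2,\dots$ are independent of it and of each other. They have a common law $\nu$ that is **symmetric**, meaning that $u$ and $-u$ have the same law. A Borel classifier $h$ has the risk curve
$$L_s=\Pr\{h(X+u_1+\dots+u_s)\ne Y\},\qquad s=0,1,2,\dots$$

The **shift dimension** of a set $A\subset\mathbb R^D$ is the VC dimension of $\{A+t:t\in\mathbb R^D\}$. The shift dimension of $h$ is the largest shift dimension of the sets $\{h\ne y\}$.

For a member of a translation-invariant binary class, it is at most the VC dimension of the class, and it can be much smaller. An intersection of $m$ halfspaces has shift dimension at most $m$, since each point of a shattered set must be the unique extreme point in one of the $m$ normal directions. Thus a linear classifier with $r$ classes has shift dimension at most $r-1$ for every $D$.

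For an integer $d\ge1$, let $\mathcal C_d$ be the set of all risk curves with symmetric noise and shift dimension at most $d$, over all $D$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### 3.1. Signed Weights for Robust Generalization

The best error of a universal reweighting is
$$\operatorname{Err}_d(k,T)=\inf_{\omega\in\mathbb R^{k+1}}\ \sup_{L\in\mathcal C_d}\Big|L_T-\sum_{s=0}^k\omega_sL_s\Big|.$$

**Theorem 1.** *There are absolute constants $C_*$ and $c$ such that the following hold for all integers $k\ge1$ and $T\ge2k$.*

*(a) For every $d\ge1$,*
$$\operatorname{Err}_d(k,T)\le3\exp\!\big(-k\,(k/T)^{C_*\sqrt d}\big).$$
*This bound is achieved by weights with $\|\omega\|_1\le3e^k$.*

*(b) For every $d\ge441$,*
$$\operatorname{Err}_d(k,T)\ge c\exp\!\big(-4k\,(k/T)^{\sqrt d/21}\big).$$

*(c) For $d\ge441$, there are a clean law, a symmetric noise law and two randomized classifiers whose risks agree exactly at $0,\dots,k$ and differ at $T$ by at least half the bound in (b). Each is a finite mixture of classifiers of shift dimension at most $d$.*

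Within the range $T\ge2k$, the error is therefore at most $3e^{-\sqrt k}$ up to $T=k^{1+1/(2C_*\sqrt d)}$. It is at least a constant from $T=k^{1+21/\sqrt d}$ on. At $T=2k$, the theorem says that the largest dimension at which the severity can be doubled is $d=\Theta(\log^2k)$.

Part (a) extends to randomized classifiers by linearity. Part (c) shows that for these, nonlinear prediction rules face the same lower bound.

The mechanism is analyticity. The Poisson risk $\sum_sP(s;\lambda)L_s$ is bounded by an absolute constant for all *complex* intensities with $|\arg\lambda|\le c/\sqrt d$ (Lemma 3). The angle of this sector sets the exponent.

*Remark.* The same weights work for any $[0,1]$-valued loss whose superlevel sets have shift dimension at most $d$ for each label. To see this, condition on $(X,Y)$ and integrate over the level. The per-example sharpness of [1] is a weight-perturbed loss minus the plain loss. If both satisfy this condition, the sharpness curve also extrapolates, with twice the error.

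### 3.2. Neighboring Severities

**Theorem 2.** *If $L\in\mathcal C_d$ and $s\ge Cd\log(2d)$, then*
$$|L_{s+2}-L_s|\le C\sqrt d/s.$$
*In particular, $|\nu^{*(s+2)}(A)-\nu^{*s}(A)|\le C\sqrt d/s$ for every symmetric $\nu$ and every member $A$ of a translation-invariant class of Borel sets of VC dimension $d$. The order $\sqrt d/s$ cannot be improved.*

For the polyhedra of [6], this gives $C\sqrt m/s$ when $s\gtrsim m\log(2m)$. It also covers balls, ellipsoids and semialgebraic sets of bounded complexity. The step of two is needed because of parity: take $u=\pm1$ and $A=2\mathbb Z$.

### 3.3. Training on Poisson Data

Fix $\lambda>0$ and $d$, and put $\gamma=1/(2C_*\sqrt d)$. Both statements below are uniform in the clean law and the symmetric noise law.

#### 3.3.1. Distribution-Aware Robust Generalization

Suppose that we have $n$ independent examples with Poisson severities, and that the severities are annotated. Let $\hat L_s$ be the empirical risks, and let $\omega^T$ be the weights for target severity $T$. We replace Eq. (1) by
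$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{T\le S}\ \sum_{s=0}^k\omega^T_s\hat L_s(h).\tag{2}$$

**Corollary 1.** *Let $\mathcal H$ be a fixed, suitably measurable binary VC class whose members have shift dimension at most $d$. Let $S=(\log n)^{1+\gamma}$. For suitable $k$ and weights, with probability tending to one,*
$$\max_{s\le S}L_s(\hat h)\le\inf_{h\in\mathcal H}\max_{s\le S}L_s(h)+\exp\!\big(-(\log n)^{1/3}\big).$$

Almost all of the severities up to $S$ have no training example.

#### 3.3.2. Distribution-Agnostic Robust Generalization

**Corollary 2.** *For all sufficiently small $\varepsilon$, every classifier of shift dimension at most $d$ with $\sum_sP(s;\lambda)L_s\le\varepsilon$ satisfies*
$$L_s\le\exp\!\big(-(\log(1/\varepsilon))^{1/3}\big)\qquad\text{for all }s\le(\log(1/\varepsilon))^{1+\gamma}.$$

This needs no annotations and holds however the classifier was trained. By comparison, the density-ratio bound $L_s\le\varepsilon/P(s;\lambda)$ is vacuous beyond $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

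## 4. Qualitative Analysis

We remove the ingredients of Theorem 1(a) one at a time. In each example, $X=0$ and the classifier errs exactly on $A$.

**Without symmetry.** Take $u=1$ and $A=(k,\infty)$. Then $d=1$ and $L_0=\dots=L_k=0$, but $L_{k+1}=1$.

**Without bounded dimension.** Let $u$ be a uniformly random signed coordinate vector, and let $A=\{\|x\|_1>k\}$. Again $L_0=\dots=L_k=0$, while $L_{k+1}\to1$ as $D\to\infty$.

**With weights in the simplex.** Take $u\sim N(0,1)$ and $A=(\sqrt k,\infty)$. Then $L_s<0.16$ for $s\le k$ and $L_{2k}>0.23$. So all the weights allowed in Eq. (1) have constant error at $T=2k$, even for $d=1$.

## 5. Conclusion

Under symmetric additive photon noise, the risks at the first $k$ severities determine the risk curve up to severity $k^{1+\Theta(1/\sqrt d)}$.

The result is asymptotic and gives no useful numbers for a deep network on a five-level benchmark. The weights come from a minimax argument, and we do not claim an efficient way to compute them. The lower bound concerns prediction from the risks alone, so it does not restrict methods that model the raw images. It also does not show that Corollary 2, where the observed risks are nearly zero, is optimal.

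---

# Supplementary Material

Section A proves the upper bounds, and Section B proves the lower bound.

## A. Extrapolation Analyses

### A.1. Preliminaries

Give $\{\pm1\}^N$ the uniform measure, and let $\Pi_\ell$ be the orthogonal projection onto the Walsh characters of degree $\ell$. Put
$$p=8d,\qquad \delta=\frac1{2\sqrt p},\qquad \ell'=\min(\ell,N-\ell).$$
We use two published results.

1. **Bonami [10].** If $g$ has degree at most $\ell$ and $q\ge2$, then $\|g\|_q\le(q-1)^{\ell/2}\|g\|_2$.
2. **Haussler [11].** A family of indicators of VC dimension at most $d$ on a finite probability space has an $\varepsilon$-net in $L^1$, consisting of its own members, of size at most $e(d+1)(2e/\varepsilon)^d$ for $0<\varepsilon\le1$.

Let $\mathcal K_d$ consist of the finite combinations $\sum_i\alpha_iL^{(i)}$ with $L^{(i)}\in\mathcal C_d$, $\alpha_i\in\mathbb R$ and $\sum_i|\alpha_i|\le1$. For a sequence $L$, define
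$$B_N(z)=\sum_{s=0}^N\binom Ns\Big(\frac{1-z}2\Big)^s\Big(\frac{1+z}2\Big)^{N-s}L_s=\sum_{\ell=0}^Nc_\ell z^\ell.$$

Every function $f$ on the cube satisfies
$$\sum_\ell z^\ell\,\Pi_\ell f(a)=\sum_b f(b)\prod_{i=1}^N\frac{1+za_ib_i}2.\tag{3}$$
Apply this at $a=(1,\dots,1)$ to the function $f(b)=L_{\#\{i:b_i=-1\}}$. Since $f$ is invariant under permutations, each of its Walsh coefficients of degree $\ell$ equals $c_\ell/\binom N\ell$. Hence, for $s\le N$,
$$L_s=\sum_{\ell=0}^N\frac{c_\ell K_\ell(s)}{\binom N\ell},\qquad\text{where}\quad\sum_\ell K_\ell(s)z^\ell=(1-z)^s(1+z)^{N-s}.\tag{4}$$
We will repeatedly use $\binom N\ell\ge(N/\ell')^{\ell'}$, with the right side read as 1 when $\ell'=0$.

### A.2. Useful Lemmas

**Lemma 1.** *For $L\in\mathcal K_d$, we have $|c_\ell|\le C\|\Pi_\ell\|_{2\to p}$.*

*Proof.* By linearity, assume $L\in\mathcal C_d$. For $a,b\in\{\pm1\}^N$, put
$$U(a)=\sum_{i:a_i=1}u_i,\qquad f_a(b)=\mathbf 1\{h(X+U(b)-U(a))\ne Y\}.$$
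We have $U(b)-U(a)=\sum_{i:a_i\ne b_i}b_iu_i$. By symmetry of $\nu$, it follows that $\mathbb Ef_a(b)=L_s$, where $s$ is the Hamming distance between $a$ and $b$. Eq. (3) then gives $c_\ell=\mathbb E[\Pi_\ell f_a(a)]$ for every $a$, and hence also for uniformly random $a$.

Fix $X$, $Y$ and the photons. The family $\mathcal F=\{f_a\}$ consists of preimages under $U$ of translates of $\{h\ne Y\}$. So its VC dimension is at most $d$. It suffices to bound $\mathbb E_a\max_{f\in\mathcal F}|\Pi_\ell f(a)|$, which we do by Dudley's chaining.

For $j\ge1$, Haussler's theorem gives a $2^{-j}$-net in $L^2$ of size at most $(C4^j)^d$. Let $f^{(j)}$ be a nearest net point to $f$, and let $f^{(0)}=0$. Then $f=\sum_{j\ge1}(f^{(j)}-f^{(j-1)})$.

The increments at level $j$ form a set $\mathcal G_j$ of size at most $(C4^j)^{2d}$, and each has $L^2$ norm at most $3\cdot2^{-j}$. Since $p=8d$,
$$\mathbb E_a\max_{g\in\mathcal G_j}|\Pi_\ell g(a)|\le\Big(\sum_{g\in\mathcal G_j}\|\Pi_\ell g\|_p^p\Big)^{1/p}\le(C4^j)^{1/4}\cdot3\cdot2^{-j}\,\|\Pi_\ell\|_{2\to p}.$$
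Summing over $j$ proves the lemma. ∎

**Lemma 2.** *For $L\in\mathcal K_d$,*
$$|c_\ell|\le Cp^{\ell'/2}\qquad\text{for all }\ell,\tag{5}$$
$$|c_\ell|\le C\binom N\ell^{1/2}2^{-N/(8p)}\qquad\text{if }\ell'\ge\frac N{4p}.\tag{6}$$

*Proof.* Let $\|f\|_2\le1$ and $g=\Pi_\ell f$. By Lemma 1, it suffices to bound $\|g\|_p$.

Multiplication by $\prod_ib_i$ preserves $|g|$ and exchanges degrees $\ell$ and $N-\ell$. So Bonami's inequality gives $\|g\|_q\le q^{\ell'/2}$ for $q\ge2$. This proves Eq. (5).

Put $M=\binom N\ell^{1/2}$. By Cauchy–Schwarz, $\|g\|_\infty\le M$. Therefore
$$\|g\|_p\le M\big(\|g\|_q/M\big)^{q/p}\qquad(2\le q\le p).$$
If $N/(4p)\le\ell'\le N/8$, take $q=N/(4\ell')$. Then $\|g\|_q/M\le2^{-\ell'}$, so $\|g\|_p\le M2^{-N/(4p)}$.

If $\ell'>N/8$, take $q=2$. Then $\|g\|_2/M\le2^{-\ell'/2}$, so $\|g\|_p\le M2^{-N/(8p)}$. ∎

**Lemma 3.** *Let $L\in\mathcal K_d$. There is an absolute $C_0\ge1$ such that, for all $N$,*
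$$|B_N(1-w)|\le C_0\qquad\text{whenever }|w-t|\le\delta t\text{ for some }t\in(0,1].$$
*The same holds for the polynomial $\tilde B_N$ of the sequence $(-1)^sL_s$. Moreover, $|\sum_sP(s;\lambda)L_s|\le C_0$ for $|\arg\lambda|\le\delta$.*

*Proof.* Directly from the definition, $\tilde B_N(z)=z^NB_N(1/z)$, so its coefficients are $c_{N-\ell}$. By Eq. (5), both polynomials are bounded by an absolute constant on $|z|\le\delta$, for every $N$.

Binomial thinning gives the polynomial identity
$$B_N(1-t+tz)=\sum_{n=0}^N\binom Nnt^n(1-t)^{N-n}B_n(z),$$
and likewise for $\tilde B_N$. The right side is a convex combination, which proves the first two claims.

By dominated convergence, $B_N(1-2\lambda/N)\to\sum_sP(s;\lambda)L_s$. If $\lambda\ne0$ and $|\arg\lambda|\le\delta$, then $w=2\lambda/N$ satisfies $|w-t|\le\delta t$ with $t=|w|$. This proves the last claim. ∎

**Lemma 4.** *Let $L\in\mathcal K_d$ satisfy $|L_s|\le e^{-k}$ for $s\le k$, and let $T\ge2k$. Then*
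$$|L_T|\le3\exp\!\big(-k(k/T)^{C_*\sqrt d}\big).$$

*Proof.* Take $N=2T$ and $g(w)=B_N(1-w)/C_0$. Since $|L_s|\le e^{s-k}$ for every $s$,
$$|g(w)|\le e^{-k}\big(|1-w/2|+e|w|/2\big)^{2T}\le e^{-k+4T|w|}.$$
Let $M(t)$ be the maximum of $|g|$ on the disc $|w-t|\le\delta t/8$. At $t_0=k/(16T)$ we get $M(t_0)\le e^{-k/2}$.

We propagate this bound along a chain of discs. Suppose $t\le t'\le\min\{1,(1+\delta/16)t\}$. The disc defining $M(t')$ lies inside $|w-t|\le\delta t/4$. By Lemma 3, $|g|\le1$ on $|w-t|\le\delta t/2$. Hadamard's three-circles theorem therefore gives $M(t')\le M(t)^{1/2}$.

Going from $t_0$ to 1 takes at most $C\sqrt d\log(T/k)$ such steps. Hence
$$M(1)\le e^{-m},\qquad m=k(k/T)^{C_1\sqrt d}.$$

Cauchy's estimate now gives $|c_\ell|\le C_0e^{-m}(16\sqrt p)^\ell$. The same argument applies to $\tilde B_N$, so the exponent $\ell$ may be replaced by $\ell'$. Taking the geometric mean of this bound and Eq. (5), with weights $1/8$ and $7/8$, yields
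$$|c_\ell|\le Ce^{-m/8}(2p)^{\ell'/2}.\tag{7}$$

The numbers $K_\ell(T)$ are the coefficients of $(1-z^2)^T$. Since $\binom Tj^2\le\binom{2T}{2j}$, Eq. (4) implies
$$|L_T|\le\sum_\ell|c_\ell|\binom N\ell^{-1/2}.$$
For $\ell'<N/(4p)$, use Eq. (7) and $\binom N\ell\ge(4p)^{\ell'}$. For the other terms, use Eq. (6). As $m\le T$, we obtain
$$|L_T|\le Ce^{-m/8}+CT2^{-T/(4p)}\le C_2d\,e^{-cm/d},$$
where we may take $C_2\ge1$.

It remains to absorb the factors of $d$. Choose $C_*>C_1$ so that $c\,2^{(C_*-C_1)\sqrt d}/d\ge1+\log(C_2d)$ for all $d\ge1$. Put $m_*=k(k/T)^{C_*\sqrt d}$.

If $m_*\le1$, then $|L_T|\le1\le3e^{-m_*}$. If $m_*>1$, then $T\ge2k$ gives $cm/d\ge m_*+\log(C_2d)$, so $|L_T|\le e^{-m_*}$. ∎

### A.3. Theorems

**Proof of Theorem 1(a).** Let $\eta\le3$ be the bound in Lemma 4. For $L\in\mathcal K_d$, put $a=\max_{s\le k}|L_s|$. The lemma applies to $L/(1+e^ka)$, so $L_T\le\eta+\eta e^ka$. Equivalently,
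$$\min_{\|\omega\|_1\le\eta e^k}\Big(L_T-\sum_{s\le k}\omega_sL_s\Big)\le\eta.$$
The vectors $(L_0,\dots,L_k,L_T)$ form a bounded convex set, and the inequality passes to its closure. By the minimax theorem, a single $\omega$ works for all $L\in\mathcal K_d$. Since $\mathcal K_d=-\mathcal K_d$, the bound also holds in absolute value. ∎

**Proof of Theorem 2.** Take $N=2s+2$. Then
$$\sum_\ell\big(K_\ell(s)-K_\ell(s+2)\big)z^\ell=4z(1-z^2)^s.$$
For $\ell=2j+1$, we have $\binom sj^2\le\binom{N-2}{\ell-1}\le\binom N\ell\,\ell'/N$. So Eq. (4) gives
$$|L_s-L_{s+2}|\le4\sum_{\ell\text{ odd}}\sqrt{\ell'/N}\;|c_\ell|\binom N\ell^{-1/2}.$$

If $1\le\ell'<N/(4p)$, Eq. (5) bounds the summand by
$$C\sqrt{\ell'/N}\,(p\ell'/N)^{\ell'/2}\le C\,\frac{\sqrt p}{N}\,\ell'\,2^{1-\ell'}.$$
These terms sum to $O(\sqrt d/s)$. By Eq. (6), the other terms sum to at most $CN2^{-N/(8p)}$. This is $O(1/s)$ for $s\ge Cd\log(2d)$. The statement about sets is the case $X=0$.

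For optimality, take $X=0$, standard Gaussian photons in $\mathbb R^n$, and the error set $\{\|x\|_2^2>ns\}$. Its shift dimension is at most $n+1$. The density of $\chi_n^2$ is at least $c/\sqrt n$ on $(n-\sqrt n,n]$. Hence, for $s\ge2\sqrt n$,
$$L_{s+2}-L_s=\Pr\Big\{n-\frac{2n}{s+2}<\chi_n^2\le n\Big\}\ge\frac{c\sqrt n}{s}.\qquad∎$$

**Proof of Corollaries 1 and 2.** Let $\Lambda=\log n$ or $\Lambda=\log(1/\varepsilon)$, respectively. Put $k=\lfloor\Lambda/(4\log\Lambda)\rfloor$ and $S=\Lambda^{1+\gamma}$. For large $\Lambda$, we have $P(s;\lambda)\ge e^{-\Lambda/3}$ for all $s\le k$.

Choose the weights as follows.

- For $T\le k$, put all the weight on $T$.
- For $k<T<2k$, apply Theorem 1(a) with $\lfloor T/2\rfloor$ in place of $k$.
- For $2k\le T\le S$, apply Theorem 1(a) directly, noting that $k(k/S)^{C_*\sqrt d}=\Lambda^{1/2-o(1)}$.

In every case the prediction error is at most $\exp(-\Lambda^{1/2-o(1)})$, and $\|\omega^T\|_1\le e^{o(\Lambda)}$.

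In Corollary 2, $L_s\le e^{-2\Lambda/3}$ for $s\le k$, and the claim follows.

In Corollary 1, Chernoff's bound shows that with probability tending to one, every severity $s\le k$ has at least $n^{2/3}/2$ examples. The VC inequality then gives $\sup_{h\in\mathcal H}\max_{s\le k}|\hat L_s-L_s|\le n^{-1/4}$ with probability tending to one. So the objective in Eq. (2) is uniformly within $\exp(-\Lambda^{1/2-o(1)})$ of $\max_{s\le S}L_s(h)$, and the claim follows. ∎

## B. Lower Bound Analyses

### B.1. Preliminaries

Let $d\ge441$. We use only the curves $s\mapsto\nu^{*s}(A)$, with $\nu$ symmetric and $A$ of shift dimension at most $d$. They form a subset $\mathcal C_d^0\subset\mathcal C_d$ that contains the constants 0 and 1.

Fix $\omega\in\mathbb R^{k+1}$, and define
$$\sigma[F]=F(T)-\sum_{s=0}^k\omega_sF(s),\qquad\eta=\sup_{L\in\mathcal C_d^0}|\sigma[L]|.$$

We bound $\sigma$ in terms of $\eta$ on products of coins, then on Cauchy kernels, and finally on a function that vanishes at $0,\dots,k$. The first step adapts the classical random construction of graphs without complete bipartite subgraphs. The idea of building analytic functions from geometrically weighted coin experiments comes from Bernoulli factories [12].

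### B.2. Useful Lemmas

**Lemma 5.** *Let $m\ge1$ and $G=\mathbb Z_2^m$. There is a set $W\subset G$ with $|W|\ge2^{-4m/d}|G|/128$ and the following property. For every subset $A$ of a translate of $W$, the set*
$$\hat A=\{x\in\mathbb Z^m:x\bmod2\in A\}\subset\mathbb R^m$$
*has shift dimension less than $d$.*

*Proof.* Call a tuple $(V,g_1,\dots,g_d)$ *bad* for $W$ if $V\subset G$ has $d$ elements, the sets $V+g_i$ are pairwise disjoint, and each of them has at least $d/2$ points in $W$.

Put $\theta=2^{-4m/d}/16$. If $\theta|G|<8$, a singleton $W$ is large enough and has no bad tuple. Otherwise, include each point in $W$ independently with probability $\theta$. The expected number of bad tuples is at most
$$|G|^{2d}\big(2^d\theta^{d/2}\big)^d=2^{-d^2}.$$
By Chebyshev's inequality, $|W|\ge\theta|G|/2$ with probability at least $1/2$. So some $W$ of the required size has no bad tuple. Subsets of its translates have none either.

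Suppose that the translates of $\hat A$ shatter $d$ points. One translate contains all of them, so we may assume that they lie in $\mathbb Z^m$. Every nonempty trace then comes from an integer translate. Since singletons are traces, the points are distinct modulo 2. Let $V$ be their image in $G$.

The traces of size at least $d/2$ give at least $2^{d-1}$ distinct $g\in G$ with $|(V+g)\cap A|\ge d/2$. Each $V+g$ meets $V+g'$ for at most $d^2$ values of $g'$. A greedy choice gives at least $2^{d-1}/d^2\ge d$ disjoint translates. This is a bad tuple for $A$, a contradiction. ∎

**Lemma 6.** *For $t>0$, let $q_t(s)=\dfrac{s}{2(s+t)}$. For complex $a,b$ with $|a|,|b|\le1$ and all integers $m\ge0$,*
$$\big|\sigma\big[(a(1-q_t)+bq_t)^m\big]\big|\le256\cdot2^{4m/d}\,\eta.$$

*Proof.* The case $m=0$ follows from $|\sigma[1]|\le\eta$.

For $m\ge1$, fix $y_1,\dots,y_m\in(0,1)$. Give the photon independent coordinates. The $i$th coordinate takes each of the values $\pm1$ with probability $(1-y_i)/4$, and is 0 otherwise. This law is symmetric. Modulo 2, the sum of $s$ photons has the law $\mu_s$ of independent bits with means $(1-y_i^s)/2$.

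Let $v(x)=\sigma[s\mapsto\mu_s(x)]$ for $x\in G$. By Lemma 5, $|\sum_{x\in A}v(x)|\le\eta$ for every $A\subset W+g$. Splitting by the sign of $v$ gives $\sum_{x\in W+g}|v(x)|\le2\eta$. Averaging over $g\in G$ gives
$$\sum_{x\in G}|v(x)|\le256\cdot2^{4m/d}\,\eta.$$

Pair $v$ with the function $x\mapsto a^{m-|x|}b^{|x|}$, where $|x|$ is the number of ones. This function has modulus at most one, so
$$\Big|\sigma\Big[\prod_{i=1}^m\Big(a\,\frac{1+y_i^s}2+b\,\frac{1-y_i^s}2\Big)\Big]\Big|\le256\cdot2^{4m/d}\,\eta.$$
Finally, average over independent $y_i$ with density $ty^{t-1}$ on $(0,1)$. Then $\mathbb Ey_i^s=t/(s+t)$, which gives the claim. ∎

**Lemma 7.** *Let $\varphi=16/\sqrt d$ and $w=te^{\pm i\varphi}$ with $t>0$. Then*
$$\Big|\sigma\Big[s\mapsto\frac1{w-s}\Big]\Big|\le\frac{C\eta}{\varphi t}.$$

*Proof.* Note that $\varphi<\pi/4$. Put $q_*=q_t(w)=(1\pm i\tan(\varphi/2))/4$. Then
$$R:=|q_*|+|1-q_*|\ge\tfrac14\sec(\varphi/2)+\tfrac34\ge1+\frac{\varphi^2}{32}=1+\frac8d.$$

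Choose $a=|1-q_*|/(1-q_*)$ and $b=|q_*|/q_*$. These have modulus one and arguments at most $\varphi/2$ in absolute value, so $|a-b|\le\varphi$.

Write $\psi(q)=a(1-q)+bq$. Then $\psi(q_*)=R$, and so $R-\psi(q)=(b-a)(q_*-q)$. For $s\ge0$ we have $|\psi(q_t(s))|\le1<R$. Therefore
$$\frac1{q_*-q_t(s)}=(b-a)\sum_{m\ge0}\frac{\psi(q_t(s))^m}{R^{m+1}}.$$
Lemma 6 and the inequality $2^{4/d}\le1+4/d$ give
$$\Big|\sigma\Big[\frac1{q_*-q_t}\Big]\Big|\le\frac{256\,\varphi\,\eta}{R-2^{4/d}}\le64\,d\,\varphi\,\eta\le\frac{C\eta}{\varphi}.$$

To finish, use $|w+t|\ge t$, the bound $|\sigma[1]|\le\eta$, and the identity
$$\frac1{w-s}=\frac1{w+t}+\frac{t}{2(w+t)^2}\cdot\frac1{q_*-q_t(s)}.\qquad∎$$

### B.3. Theorem

**Proof of Theorem 1(b).** Let $\beta=\pi/(4\varphi)$, so that $\beta\ge\sqrt d/21\ge1$. On the sector $\Sigma=\{|\arg w|\le\varphi\}$, define
$$F(w)=\frac{4w^\beta T^\beta}{(w^\beta+T^\beta)^2}\prod_{j=1}^k\frac{w^\beta-j^\beta}{w^\beta+j^\beta},\qquad F(0)=0.$$
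Since $\operatorname{Re}w^\beta\ge0$ on $\Sigma$, each factor in the product has modulus at most one, and
$$|F(w)|\le4\min\{|w|/T,\ T/|w|\}^\beta.$$
Thus $\int_0^\infty|F(te^{\pm i\varphi})|\,dt/t\le8/\beta$.

The decay at 0 and at infinity justifies Cauchy's formula
$$F(s)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{F(w)}{w-s}\,dw\qquad(s\ge0).$$
At $s=0$ both sides vanish, by Cauchy's theorem for $F(w)/w$ on truncated sectors.

Apply $\sigma$ to this formula. Since $F$ vanishes at $0,\dots,k$, Lemma 7 yields
$$F(T)=\sigma[F]\le\frac{C\eta}{\varphi\beta}=\frac{4C\eta}{\pi}.$$

On the other hand, $(1-x)/(1+x)\ge e^{-4x}$ for $0\le x\le1/2$. Hence
$$F(T)=\prod_{j=1}^k\frac{1-(j/T)^\beta}{1+(j/T)^\beta}\ge\exp\!\big(-4k(k/T)^{\sqrt d/21}\big).$$
As $\omega$ was arbitrary, (b) follows. ∎

**Proof of Theorem 1(c).** Let $\eta_0$ be the lower bound just proved. Let $Q$ be the absolutely convex hull of the vectors $(L_0,\dots,L_k,L_T)$ with $L\in\mathcal C_d^0$. Its closure $\bar Q$ is compact, so the minimax theorem gives
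$$\max\{v_T:\ v\in\bar Q,\ v_0=\dots=v_k=0\}=\inf_\omega\max_{v\in\bar Q}\Big(v_T-\sum_{s\le k}\omega_sv_s\Big)\ge\eta_0.$$

Let $v$ be a maximizer. The origin lies in the relative interior of $Q$, so $v/2\in Q$. Since the zero curve belongs to $\mathcal C_d^0$, the vector $v/2$ is the difference of two finite convex combinations of curves $s\mapsto\nu_i^{*s}(A_i)$.

Work on the product of the spaces involved, with $X=0$ and photon law $\bigotimes_i\nu_i$. The classifier that errs exactly when its $i$th block lies in $A_i$ has shift dimension at most $d$ and risk curve $\nu_i^{*s}(A_i)$. The two convex combinations of these classifiers are the required randomized classifiers. ∎
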